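# Exact limits of the perturbation expansion of principal components about principal fitted components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Johnson analysed the Principal Components (PC) estimator in Cook's inverse regression model as a perturbation of the Principal Fitted Components (PFC) estimator. We determine how far this expansion can be taken. We assume normal errors, a fixed structural dimension, a number of predictors proportional to the sample size, and a signal above the recovery threshold of PFC. The number of basis functions may be fixed or may grow with the sample size. We find the limiting radius of convergence exactly. The series sums to the PC subspace above the recovery threshold of PC, and diverges below it. More generally, the expansion continues analytically throughout an explicit region of the complex plane, and level crossings accumulate at every point of its boundary. Above the PC threshold we also obtain the limiting angles between the two estimators.

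## Contents

1. Introduction and notation
2. Convergence of the PC expansion
3. Complex level crossings
4. Random matrices and resolvents
5. Angles between the PC and PFC estimates

Appendix A: Proofs

## 1. Introduction and notation

Cook [7] proposed the PFC algorithm as a way of letting the response guide the reduction of the predictors in a regression. Johnson [9] compared it with the PC algorithm, which ignores the response. He observed that, for normal errors, the sample covariance matrix is the fitted covariance matrix plus an independent Wishart matrix. He then bounded the angle between the two estimates by treating the Wishart term as a perturbation.

That bound requires the perturbation to be smaller in norm than an eigenvalue spacing, so that levels cannot cross. In Cook's simulations this means that the signal variance must exceed the noise variance. Yet [9, Figure 2] finds the leading term of the expansion useful outside this range. In this paper we find the true range of the expansion, and show by a matching lower bound that it cannot be extended.

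**Example 1.1.** *We observe $n$ independent vectors in $\mathbb R^p$,*
$$\mathbf X_y=\boldsymbol\mu+\Gamma\beta\mathbf f_y+\sigma\boldsymbol\epsilon .$$
*Here $\Gamma$ is $p\times d$ with orthonormal columns, $\beta$ is $d\times r$ of rank $d$, and $\boldsymbol\epsilon$ has independent standard normal entries. The $n\times r$ matrix $F$ with rows $\mathbf f_y^T$ has centred columns and rank $r$. We condition on $F$ throughout.*

Write $\mathbb X$ for the centred matrix of predictors and $\widehat{\mathbb X}=P_F\mathbb X$ for its projection onto the columns of $F$. Put $m=n-1-r$, and let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\beta F^TF\beta^T$.

**Definition 1.2.** *For $t\in\mathbb C$, let*
$$A(t)=\frac1{\sigma^2p}\Big\{\widehat{\mathbb X}^T\widehat{\mathbb X}+t\,(\mathbb X-\widehat{\mathbb X})^T(\mathbb X-\widehat{\mathbb X})\Big\}.$$
*Let $P_{\rm PFC}$ and $P_{\rm PC}$ project onto the $d$ leading eigenvectors of $A(0)$ and $A(1)$ respectively. For small $t$, let*
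$$P(t)=\sum_{k\ge0}P_kt^k \tag{1}$$
*be the spectral projection of $A(t)$ that continues $P(0)=P_{\rm PFC}$. We write $\varphi(t)=\operatorname{tr}A(t)P(t)$ for the sum of the corresponding eigenvalues.*

**Assumption 1.3.** *The dimension $d$ is fixed, $p\to\infty$, and*
$$\frac rp\to a\in[0,\infty),\qquad \frac mp\to b\in(0,\infty),\qquad \frac{\lambda_i}{\sigma^2p}\to\ell_i\in(\sqrt a,\infty)\quad(1\le i\le d).$$

The condition $\ell_d>\sqrt a$ places PFC above its own recovery threshold. For fixed $r$, as in [9], it only says that $\ell_d>0$. The corresponding threshold for PC is $\ell_d>\sqrt{a+b}$. These are instances of the phase transition of Baik, Ben Arous and Péché [2]; see Benaych-Georges and Nadakuditi [5]. We say that an event holds *with high probability* if its probability tends to one.

Theorem 2.3 shows that, under Assumption 1.3, the radius of convergence of (1) tends in probability to
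$$t_*=\frac{\ell_d+1}{1+\sqrt{b/(1-a/\ell_d^2)}}. \tag{2}$$
This exceeds $1$ exactly when $\ell_d>\sqrt{a+b}$. Thus the expansion reaches the PC estimate throughout the range in which PC recovers every direction, however many basis functions are used. The same theorem gives the limiting radius about every other centre in an explicit region $\mathcal D$. Theorem 3.1 deduces that complex level crossings accumulate along the whole boundary of $\mathcal D$. Theorem 5.1 replaces the bound of [9, Proposition 5.4] by an exact limit, and covers the case $d<r$ left open there. The proofs are collected in Appendix A.

The classical sufficient condition for convergence of a series such as (1) is that the perturbation be smaller than half the spectral gap; see Kato [11]. Wahl [15] weakened this to a weighted norm condition, and Xia [16] gave an explicit series for singular subspaces under a norm condition. Li, Cohen and Puzis [13] describe the radius for a null-space estimator through the nearest complex level crossing, which they compute numerically. Shapiro and Zarembo [14] study level crossings of Gaussian pencils. We know of no earlier determination of the radius of (1), or of the limiting location of the crossings that obstruct its continuation.

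There are two difficulties. First, when $a>0$ and $t$ is not real, even the noise part of $A(t)$ is far from normal, so eigenvalue inequalities do not control its resolvent. We use the comparison with free probability of Bandeira, Boedihardjo and van Handel [3], and a Fock space factorization in the style of Lehner [12]. Related stability conditions and non-Hermitian outlier results appear in [1] and [4]. Second, the limit of $\varphi$ has no singularity on the boundary of $\mathcal D$. We show that divergence is caused by the fluctuations of Taylor coefficients of order $\log p$. This is reminiscent of the natural boundaries of random power series [10].

We do not treat fixed $p$, non-normal errors or the case $\ell_d\le\sqrt a$. Nor do we decide convergence at $t=1$ when $\ell_d=\sqrt{a+b}$.

## 2. Convergence of the PC expansion

We begin with a normal form, which restates Lemmas 2.2 and 5.1 of [9].

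**Lemma 2.1.** *In the model of Example 1.1,*
$$A(t)=VV^T+tTT^T,\qquad V=M+S,\qquad M=\sum_{i=1}^d\sqrt{\frac{\lambda_i}{\sigma^2p}}\,\gamma_ie_i^T .$$
*Here $S$ and $T$ are independent $p\times r$ and $p\times m$ matrices with independent $N(0,1/p)$ entries, the $e_i$ are coordinate vectors in $\mathbb R^r$, and $\gamma_1,\dots,\gamma_d$ is an orthonormal basis for the span of $\Gamma$.*

From now on we take the $\gamma_i$ to be the columns of $\Gamma$.

**Definition 2.2.** *Let*
$$s_i(t)=\sqrt{\frac b{1-a/\ell_i^2}}\;\frac t{\ell_i+1-t},\qquad \mathcal D=\{t\in\mathbb C:|s_i(t)|<1\text{ for all }i\le d\}.$$
*We call $\mathcal K$ admissible if it is a bounded, connected, open set which contains $0$ and whose closure lies in $\mathcal D$.*

In the variable $1/t$, each set $\{|s_i|\ge1\}$ is a closed disc centred on the real axis. Hence $\mathcal D$ is open and connected, and its boundary consists of arcs of circles or lines. For $|t|<\ell_d+1$ we have $|s_i(t)|\le s_d(|t|)$. It follows that the boundary point nearest to $0$ is the solution of $s_d(t)=1$, namely $t_*$.

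**Theorem 2.3.** *Suppose that Assumption 1.3 holds.*

1. *For each admissible $\mathcal K$ there is a constant $C$ such that, with high probability, $P(t)$ continues analytically to $\mathcal K$ as a spectral projection of $A(t)$ of rank $d$, with $\|P(t)\|\le C$.*
2. *For each $c\in\mathcal D$, the radii of convergence of the Taylor series of $P$ and of $\varphi$ about $c$ both tend in probability to $\operatorname{dist}(c,\partial\mathcal D)$. In particular, the radius of (1) tends to $t_*$.*

In Part 2 we use the continuation from Part 1. Any two admissible sets give the same continuation with high probability, since their union is admissible.

**Corollary 2.4.** *Suppose that Assumption 1.3 holds.*

1. *If $\ell_d^2>a+b$ and $1<\rho<t_*$, there is a constant $C$ such that, with high probability,*
$$\Big\|P_{\rm PC}-\sum_{k<K}P_k\Big\|\le C\rho^{-K}\quad\text{for all }K\ge1 .$$
2. *If $\ell_d^2<a+b$, then with high probability the series (1) diverges at $t=1$.*

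**Example 2.5.** *In the setting of [9, Example 2.5], we have $d=r=1$, $\beta=1$ and $\lambda_1\sim\sigma_Y^2\chi^2_{n-1}$. If $n/p\to b\ge1$, then $a=0$ and $\ell_1=b\sigma_Y^2/\sigma^2$. The normalized gap tends to $\ell_1+1$, and the extreme eigenvalues of $TT^T$ tend to $(\sqrt b\pm1)^2$. The available conditions compare as follows.*

| Condition | Required signal | $\sigma_Y^2/\sigma^2$ when $b=4$ |
|---|---|---|
| Level spacing condition of [9, Definition 5.2] | $\ell_1>b+2\sqrt b$ | $>2$ |
| Conditions of [11] and [15], after centring the perturbation | $\ell_1>4\sqrt b-1$ | $>7/4$ |
| Corollary 2.4 (sharp) | $\ell_1>\sqrt b$ | $>1/2$ |

*When $\sigma_Y=\sigma$, the bound in [9, Equation (11)] is unavailable at every sample size. Corollary 2.4 shows that the expansion nevertheless converges whenever $b>1$.*

## 3. Complex level crossings

The level crossing events of [9] are defined by norm inequalities. They are sufficient conditions when they fail, but their occurrence need not mean that two eigenvalues meet. The next result locates the crossings that do obstruct the expansion.

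**Theorem 3.1.** *Suppose that Assumption 1.3 holds. Fix $t_0\in\partial\mathcal D$ and $\varepsilon>0$. With high probability, the continuation of $P$ from $\mathcal D$ into the disc $|t-t_0|<\varepsilon$ meets a singular point in that disc. At this point, one of the $d$ eigenvalues selected by $P$ coincides with one of the other $p-d$ eigenvalues.*

By Theorem 2.3, with high probability no such coincidence occurs within a given admissible set. Thus $\partial\mathcal D$ becomes a natural boundary as $p\to\infty$. In particular, re-expanding about intermediate centres cannot give a continuation to a neighbourhood of any of its points.

No fixed term of the eigenvalue series reveals this boundary.

**Proposition 3.2.** *Under Assumption 1.3, for each fixed $k\ge1$, the coefficient of $t^k$ in $\varphi(t)$ tends in probability to $b\sum_{i\le d}(\ell_i+1)^{1-k}$.*

The series formed from these limits has radius $\ell_d+1$, which is strictly larger than $t_*$. Taking the limit term by term therefore gives the wrong radius.

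## 4. Random matrices and resolvents

We now state the results from random matrix theory that we need. Consider a square matrix $H=H_0+\sum_\nu\xi_\nu H_\nu$, where the $\xi_\nu$ are independent real standard normals and the other matrices are deterministic and complex. Its *free model* is
$$H_{\rm free}=H_0\otimes1+\sum_\nu H_\nu\otimes(l_\nu+l_\nu^*).$$
Here the $l_\nu$ are the creation operators on the full Fock space with vacuum $\Omega$. Each $l_\nu$ raises degree by one, $l_\nu^*l_\mu=\delta_{\nu\mu}$ and $l_\nu^*\Omega=0$. We write $\mathbb E_{\rm free}$ for the matrix obtained by applying $\langle\Omega,\cdot\,\Omega\rangle$ to each entry.

**Proposition 4.1.**

1. *If $Z$ is a $u\times v$ matrix of independent standard normals, then $\mathbb P(\|Z\|\ge\sqrt u+\sqrt v+x)\le e^{-x^2/2}$ for $x>0$.*

*For Parts 2 and 3, let $H_0$ and the $H_\nu$ be self-adjoint of dimension $N$. Put $\varsigma^2=\|\sum_\nu H_\nu^2\|$ and $v=\sup_{|x|=1}\|\sum_\nu x_\nu H_\nu\|_F$, the supremum being over complex vectors.*

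2. *There is a universal $C$ such that, with probability at least $1-e^{-x^2}$, every eigenvalue of $H$ is within $C\{(v\varsigma)^{1/2}(\log N)^{3/4}+vx\}$ of the spectrum of $H_{\rm free}$.*
3. *For $\eta>0$, we have $\|\mathbb E(i\eta-H)^{-1}-\mathbb E_{\rm free}(i\eta-H_{\rm free})^{-1}\|\le v^2\varsigma^2\eta^{-5}$.*

Part 1 is from Davidson and Szarek [8, Theorem II.13]. Parts 2 and 3 are Theorems 2.1 and 2.8 of [3]. We use them in the following form, in which $H$ need not be self-adjoint.

**Lemma 4.2.** *Suppose that $H$ has dimension at most $Kp$, and that*
$$\Big\|\sum_\nu x_\nu H_\nu\Big\|_F\le\frac{K|x|}{\sqrt p},\qquad \Big\|\sum_\nu H_\nu^*H_\nu\Big\|+\Big\|\sum_\nu H_\nu H_\nu^*\Big\|\le K,\qquad \|H_{\rm free}^{-1}\|\le K .$$
*Fix unit vectors $x,x'$. For $p$ large in terms of $K$, with probability at least $1-\exp(-p^{1/22})$,*
$$\|H^{-1}\|\le2K,\qquad \big|x^*\big(H^{-1}-\mathbb E_{\rm free}H_{\rm free}^{-1}\big)x'\big|\le p^{-1/7}.$$

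This leads to the main technical result. Define
$$w_i=\frac{\ell_i^2-a}{\ell_i(\ell_i+1)},\qquad h_i(t)=\frac{\ell_i+1}{\ell_i+1-t},\qquad k_i(t',t)=\frac{(1-s_i(t')^2)(1-s_i(t)^2)}{1-s_i(t')s_i(t)} .$$

**Proposition 4.3.** *Suppose that Assumption 1.3 holds and that $\mathcal K$ is admissible. With high probability, uniformly for $t,t'\in\mathcal K$ and up to errors $O(p^{-1/7})$,*
$$\Gamma^TP(t)\Gamma=\operatorname{diag}\{w_i(1-s_i(t)^2)\}, \tag{3}$$
$$\Gamma^TP(t')P(t)\Gamma=\operatorname{diag}\{w_ik_i(t',t)\}, \tag{4}$$
$$\operatorname{tr}P(t')TT^TP(t)=b\sum_{i=1}^d\frac{h_i(t')h_i(t)k_i(t',t)}{1-s_i(t')s_i(t)} . \tag{5}$$
*The right-hand sides are evaluated at the actual values $r/p$, $m/p$ and $\lambda_i/(\sigma^2p)$ of $a$, $b$ and $\ell_i$.*

The proof of divergence uses both the complex arguments and the polynomial error rate in (5). It is important that the exponent $1/7$ does not depend on $\mathcal K$.

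## 5. Angles between the PC and PFC estimates

Write $\Theta_1\le\dots\le\Theta_d$ for the principal angles between two subspaces.

**Theorem 5.1.** *Suppose that Assumption 1.3 holds and that $\ell_d^2>a+b$. Then, in probability,*
$$\sin^2\Theta_i(\mathrm{PC},\mathrm{PFC})\to s_i(1)^2=\frac b{\ell_i^2-a},$$
$$\cos^2\Theta_i(\mathrm{PFC},\Gamma)\to\frac{\ell_i^2-a}{\ell_i(\ell_i+1)},\qquad \cos^2\Theta_i(\mathrm{PC},\Gamma)\to\frac{\ell_i^2-a-b}{\ell_i(\ell_i+1)} .$$

The last two limits are known [5]. Overlaps between eigenvectors of correlated matrices have been computed in related models by Bun, Bouchaud and Potters [6]. The first limit explains Definition 2.2: the function $s_i$ continues the sine of an angle to complex $t$, and the expansion survives exactly while these sines remain in the unit disc.

For $d=r=1$, the bound of [9, Proposition 5.4] tends to $\arctan\{\sqrt b/(\ell_1-b-2\sqrt b)\}$ when its denominator is positive. The exact limit is $\arcsin(\sqrt b/\ell_1)$. The approximation in [9, Equation (12)] treats $\sqrt b/\ell_1$ as a tangent, and then adds two angles. Theorem 5.1 shows that this quantity is a sine, and that in the limit the angles form a right-angled spherical triangle:
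$$\cos\Theta_i(\mathrm{PC},\Gamma)=\cos\Theta_i(\mathrm{PC},\mathrm{PFC})\,\cos\Theta_i(\mathrm{PFC},\Gamma).$$

## Appendix A: Proofs

Unless we refer to their limits, $a$, $b$ and $\ell_i$ now denote their actual values at dimension $p$. The set $\mathcal D$ is always defined by the limits. Constants $C$ do not depend on $p$, and $p$ is assumed large. By Proposition 4.1(1), $\|S\|$ and $\|T\|$ are bounded with high probability.

*Proof of Lemma 2.1.* Let $E$ be the matrix with rows $\sigma\boldsymbol\epsilon^T$. Put $O_1=F(F^TF)^{-1/2}$, and let the columns of $O_2$ be an orthonormal basis for the orthogonal complement of $F$ and the constant vector. Then
$$\mathbb X^TO_1=\Gamma\beta(F^TF)^{1/2}+E^TO_1,\qquad \mathbb X^TO_2=E^TO_2 .$$
The two noise matrices are independent, with independent $N(0,\sigma^2)$ entries. Also, $\sigma^2pA(t)=\mathbb X^T(O_1O_1^T+tO_2O_2^T)\mathbb X$. Divide by $\sigma\sqrt p$, and rotate the columns of the first matrix using the singular value decomposition of its mean. □

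*Proof of Lemma 4.2.* Consider the self-adjoint dilation
$$\breve H=\begin{pmatrix}0&H\\H^*&0\end{pmatrix}.$$
It has $v=O(p^{-1/2})$ and $\varsigma=O(1)$, and the spectrum of its free model avoids $(-1/K,1/K)$. Proposition 4.1(2), with $x=p^{1/4}$, gives $\|\breve H^{-1}\|\le2K$ with probability at least $1-e^{-\sqrt p}$.

Take $\eta=p^{-1/6}$. On this event $(i\eta-\breve H)^{-1}=-\breve H^{-1}+O(\eta)$, and the same holds for the free model. By Proposition 4.1(3), the expectations of the two resolvents differ by $O(p^{-1}\eta^{-5})=O(p^{-1/6})$.

A matrix element of $(i\eta-\breve H)^{-1}$ between unit vectors is Lipschitz in $\xi$, with constant $O(p^{-1/2}\eta^{-2})=O(p^{-1/6})$. By Gaussian concentration, it is within $p^{-1/7}/2$ of its mean except with probability $4\exp(-p^{1/21}/C)$. Since $H^{-1}$ is a block of $\breve H^{-1}$, the lemma follows. □

We next set up the contours. Fix an admissible $\mathcal K$, enlarged if necessary to be symmetric under conjugation. Define
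$$g_0=\frac1{u+1},\qquad g_1=\frac{u+1}u,\qquad g_2=\frac{u+1}{u+1-t},\qquad \zeta(u,t)=u+1+ag_1+btg_2,$$
$$\kappa(u',t';u,t)=\frac a{u'u}+\frac{b\,t't}{(u'+1-t')(u+1-t)} .$$
Direct calculation gives
$$\zeta(u,t)-\zeta(u',t)=(u-u')\{1-\kappa(u',t;u,t)\}, \tag{6}$$
$$1-\kappa(\ell_i,t';\ell_i,t)=(1-a/\ell_i^2)\{1-s_i(t')s_i(t)\}. \tag{7}$$

By (7) and compactness, we can choose small disjoint closed discs in $\{\operatorname{Re}u>0\}$, centred at the distinct limits of the $\ell_i$, and a constant $\kappa_0\in(0,1)$, such that $\kappa(\bar u,\bar t;u,t)\le\kappa_0$ for $u$ in the discs and $t\in\overline{\mathcal K}$. By the Cauchy–Schwarz inequality,
$$|\kappa(u',t';u,t)|\le\kappa_0 \tag{8}$$
for any two such pairs. The $g_j$ and their reciprocals are bounded on these sets.

By (6) and (8), $\zeta(\cdot,t)$ is injective on the union of the discs. It therefore maps the discs conformally onto disjoint Jordan regions. Let $\mathcal C$ be the union of their boundary circles in the $u$-plane, and write $R=(\zeta(u,t)-A(t))^{-1}$. A prime indicates evaluation at $(u',t')$.

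**Lemma A.1.** *With high probability, uniformly for $u,u'\in\mathcal C$ and $t,t'\in\overline{\mathcal K}$, the resolvent $R$ exists and $\|R\|\le C$. Moreover, up to errors $O(p^{-1/7})$,*
$$\gamma_j^TR\gamma_i=\frac{\delta_{ij}\,u}{(u+1)(u-\ell_i)},\qquad \gamma_j^TR'R\gamma_i=\delta_{ij}q_i,\qquad \gamma_j^TR'TT^TR\gamma_i=\delta_{ij}\,b\,g_2'g_2\,q_i,$$
*where*
$$q_i=\frac{u'u+\ell_i}{(u'+1)(u+1)(u'-\ell_i)(u-\ell_i)\{1-\kappa(u',t';u,t)\}} .$$

*Proof.* **Step 1: linearization.** Put
$$H=\begin{pmatrix}\zeta I_p&-V&-tT\\-V^T&I_r&0\\-T^T&0&I_m\end{pmatrix}=\Lambda-\sum_\nu\xi_\nu B_\nu,\qquad \Lambda=\mathbb EH .$$
Number the blocks $0,1,2$, and regard $\gamma_i$ and $e_i$ as vectors in blocks $0$ and $1$. If $H$ is invertible, the leading block of $H^{-1}$ is $R$, and
$$H^{-1}\gamma_i=(R\gamma_i,\;V^TR\gamma_i,\;T^TR\gamma_i). \tag{9}$$

The index $\nu=(j,\alpha)$ runs over $j$ in block $0$ and $\alpha$ in blocks $1$ and $2$. In terms of matrix units,
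$$B_\nu=p^{-1/2}(D_\alpha E_{j\alpha}+E_{\alpha j}),$$
where $D_\alpha=1$ in block $1$ and $D_\alpha=t$ in block $2$.

Suppose each of $B_\nu^{(1)},B_\nu^{(2)}$ is a family of this form, or its transpose. Multiplying out $\sum_\nu B^{(1)}_\nu NB^{(2)}_\nu$ gives $1/p$ times a sum of four terms. Two are diagonal matrices multiplied by weighted partial traces of $N$. The other two are weighted transposes of blocks of $N$. Hence
$$\Big\|\sum_\nu B^{(1)}_\nu NB^{(2)}_\nu\Big\|\le C\operatorname{rank}(N)\,\|N\|/p . \tag{10}$$

**Step 2: factorization.** Write $[x_0,x_1,x_2]$ for $\operatorname{diag}(x_0I_p,x_1I_r,x_2I_m)$, and put $G_0=[g_0,g_1,g_2]$. For $\mathcal S(N)=\sum_\nu B_\nu NB_\nu$ we have
$$\mathcal S(G_0)=[ag_1+btg_2,\;g_0,\;tg_0],\qquad G_0^{-1}=[\zeta,1,1]-\mathcal S(G_0).$$

Let $G=(\Lambda-\mathcal S(G_0))^{-1}$. This agrees with $G_0$ except on the spans of the pairs $\gamma_i,e_i$, where
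$$G=\begin{pmatrix}u+1&-\sqrt{\ell_i}\\-\sqrt{\ell_i}&u/(u+1)\end{pmatrix}^{-1}=\frac1{u-\ell_i}\begin{pmatrix}u/(u+1)&\sqrt{\ell_i}\\\sqrt{\ell_i}&u+1\end{pmatrix}. \tag{11}$$
For $u\in\mathcal C$, the difference $G-G_0$ is bounded and has rank at most $2d$.

Put $L=\sum_\nu B_\nu\otimes l_\nu$ and $L^\flat=\sum_\nu B_\nu\otimes l_\nu^*$. Both are bounded, by (10) with $N=I$. Since $L^\flat GL=\mathcal S(G)\otimes1$, a further use of (10) gives
$$(1-L^\flat G)\,G^{-1}(1-GL)=H_{\rm free}+\mathcal S(G-G_0)\otimes1=H_{\rm free}+O(1/p). \tag{12}$$

**Step 3: invertibility.** Define
$$\Phi(N)=\sum_\nu B_\nu'^{\,T}G'^{\,T}NGB_\nu,$$
and define $\Phi_0$ in the same way using $G_0,G_0'$. By (10), these maps are bounded and differ by $O(1/p)$. On block scalar matrices,
$$\Phi_0[x_0,x_1,x_2]=[\,ag_1'g_1x_1+bg_2'g_2x_2,\;\;g_0'g_0x_0,\;\;t't\,g_0'g_0x_0\,]. \tag{13}$$
Thus two applications of $\Phi_0$ multiply $x_0$ by $\kappa$. By (8), $\|\Phi_0^j(I)\|\le C\kappa_0^{j/2}$.

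Take $(u',t')=(\bar u,\bar t)$. The relations for the $l_\nu$ give $\|(GL)^j\|^2=\|\Phi^j(I)\|$. We can therefore fix $j_0$ such that $\|(GL)^{j_0}\|\le1/2$ for all large $p$. So the powers of $GL$ decay geometrically, uniformly in the parameters, as do those of $G_0L$.

The same argument applies to $(L^\flat G)^*=G^*\sum_\nu B_\nu^*\otimes l_\nu$. In (13), the factor $t't$ moves from the last entry to the coefficient of $x_2$ in the first, which leaves $\kappa$ unchanged.

Both outer factors in (12) thus have bounded inverses, and so $\|H_{\rm free}^{-1}\|\le C$. Since $L^\flat$ annihilates vectors of degree zero,
$$H_{\rm free}^{-1}(\gamma_i\otimes\Omega)=\sum_{j\ge0}(GL)^j(G\gamma_i\otimes\Omega)+O(1/p). \tag{14}$$

**Step 4: matrix elements.** The $j$th term of (14) has degree $j$. Hence $\mathbb E_{\rm free}H_{\rm free}^{-1}\gamma_i=G\gamma_i+O(1/p)$. By (11), this gives the first formula in the free model.

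For the other two, let $\Pi$ be $[1,0,0]$ or $[0,0,1]$, and consider
$$\widetilde H=\begin{pmatrix}H'^{\,T}&-\Pi\\0&H\end{pmatrix}.$$
The upper right block of its inverse is $(H'^{-1})^T\Pi H^{-1}$. By (9), the matrix elements of this block between $\gamma_j$ and $\gamma_i$ are the required quantities.

The matrix $H'^{\,T}$ is the adjoint of $H$ at $(\bar u',\bar t')$. Step 3 therefore shows that $\widetilde H_{\rm free}$ has a bounded inverse. By (14) and the orthogonality of different degrees, the free matrix element is
$$(G'\gamma_j)^T\Big\{\sum_{k\ge0}\Phi^k(\Pi)\Big\}G\gamma_i+O(1/p).$$

The norm of the map $\Phi^k$ is at most the product of $\|(GL)^k\|$ at $(u,t)$ and at $(\bar u',\bar t')$, and similarly for $\Phi_0^k$. Both decay geometrically, so telescoping lets us replace $\Phi$ by $\Phi_0$ with error $O(1/p)$.

The sum $[x_0,x_1,x_2]=\sum_k\Phi_0^k(\Pi)$ solves $N=\Pi+\Phi_0(N)$. By (13), $x_1=g_0'g_0x_0$, while $x_0$ equals $1/(1-\kappa)$ or $bg_2'g_2/(1-\kappa)$ for the two choices of $\Pi$. Substituting (11) gives the stated expressions.

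**Step 5: transfer.** The coefficient matrices of $H$ and $\widetilde H$ have disjoint supports and Frobenius norms $O(p^{-1/2})$. With (10), this verifies the remaining hypotheses of Lemma 4.2. Apply that lemma at each point of a $1/p$-net of the parameter set, which has polynomially many points.

When $\|S\|$ and $\|T\|$ are bounded, $H$ and $\widetilde H$ are Lipschitz in the parameters with a bounded constant. The inverse bounds and the approximations therefore extend from the net to the whole set. □

*Proof of Theorem 2.3(1) and Proposition 4.3.* On the event of Lemma A.1, define
$$\widetilde P(t)=\frac1{2\pi i}\oint_{\mathcal C}R\;\partial_u\zeta(u,t)\,du . \tag{15}$$
This is the spectral projection for the eigenvalues in the disjoint Jordan regions. It is bounded, symmetric and analytic in $t$. Its rank is constant, since $\mathcal K$ is connected.

Integrate the formulae of Lemma A.1. By (8), their only singularities inside $\mathcal C$ are simple poles at $u=\ell_i$ and $u'=\ell_i$. By (6) and (7),
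$$\partial_u\zeta(\ell_i,t)=(1-a/\ell_i^2)(1-s_i(t)^2).$$
Taking residues gives (3) and (4) for $\widetilde P$, and also
$$\Gamma^T\widetilde P(t')TT^T\widetilde P(t)\Gamma=\operatorname{diag}\{b\,h_i(t')h_i(t)\,w_ik_i(t',t)\}+O(p^{-1/7}). \tag{16}$$
In particular $J(t)=\Gamma^T\widetilde P(t)\Gamma$ has a bounded inverse, so $\widetilde P(t)$ has rank at least $d$.

At $t=0$, the limiting value of $\zeta(\ell_i,0)=(\ell_i+1)(\ell_i+a)/\ell_i$ exceeds $(1+\sqrt a)^2$. We may take the discs small enough that their images lie a positive distance to the right of this number. Since $M$ has rank $d$, the $(d+1)$th singular value of $V$ is at most $\|S\|$. This is at most $1+\sqrt a+o(1)$ with high probability.

Hence only the $d$ largest eigenvalues of $A(0)$ can be enclosed. It follows that $\widetilde P$ has rank exactly $d$, and $\widetilde P(0)=P_{\rm PFC}$. Thus $\widetilde P$ is the required continuation of $P$.

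Finally, a symmetric projection of rank $d$ with $J$ invertible satisfies $P=P\Gamma J^{-1}\Gamma^TP$. Therefore
$$\operatorname{tr}P(t')TT^TP(t)=\operatorname{tr}\Big[J(t')^{-1}\,\Gamma^TP(t')TT^TP(t)\Gamma\;J(t)^{-1}\,\Gamma^TP(t)P(t')\Gamma\Big].$$
Substituting (3), (4) and (16) gives (5). □

*Proof of Theorem 2.3(2).* Put $\rho_*=\operatorname{dist}(c,\partial\mathcal D)$. Every smaller closed disc about $c$ lies in an admissible set, so Part 1 gives the lower bound for both radii. The radius for $P$ is at most that for $\varphi$. It therefore suffices to show, for each $\rho>\rho_*$, that the radius for $\varphi$ is at most $\rho$ with high probability.

Write $[f]_k$ for the $k$th Taylor coefficient of $f$ at $c$.

**Step 1: a consequence of convergence.** Near $c$, the function $\varphi(t)$ is a root of the monic polynomial whose roots are the sums of $d$ eigenvalues of $A(t)$. The coefficients of this polynomial are polynomials in $t$. By the identity theorem, any continuation of $\varphi$ is again such a sum, and so is bounded by $d\|A(t)\|$.

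If the radius exceeds $\rho$, and $\|S\|,\|T\|$ are bounded, Cauchy's inequality gives
$$|[\varphi]_k|\le C\rho^{-k}\quad\text{for all }k. \tag{17}$$
We show that (17) fails with high probability for one value of $k$.

**Step 2: choice of parameters.** Fix $\rho_1\in(\rho_*,\rho)$, and put
$$K=\frac2{\log(\rho/\rho_1)},\qquad k=\lceil K\log p\rceil .$$
At a point of $\partial\mathcal D$ nearest to $c$, some limiting function $s_i$ has modulus one. Fix this $i$. There are points $t_1$ arbitrarily close to that boundary point at which the limiting $s_i$ has modulus greater than one. The limiting pole $\ell_i+1$ is interior to the complement of $\mathcal D$, so it is farther than $\rho_*$ from $c$.

We can therefore fix such a $t_1$, and a number $\rho_-<\rho_*$, so that $\rho_+=|t_1-c|$ satisfies
$$\rho_*\le\rho_+<\min\{\rho_1,|\ell_i+1-c|\},\qquad K\log(\rho_+/\rho_-)\le\tfrac1{20},$$
with $\ell_i$ at its limit. Then
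$$(\rho_+/\rho)^k\le p^{-2},\qquad (\rho_+/\rho_-)^k\le Cp^{1/20}. \tag{18}$$

Choose an admissible $\mathcal K$ containing the closed disc $|t-c|\le\rho_-$. Let $\mathcal E$ be the high probability event on which $\|S\|,\|T\|$ are bounded and the conclusions of Lemma A.1, Theorem 2.3(1) and Proposition 4.3 hold.

**Step 3: the gradient is large.** Put $Q=[\,tP(t)T\,]_k$ and $\psi_j=s_j(1-s_j^2)$. Note that $P(t')^*=P(\bar t')$. Multiplying (5) by $\bar t't$ and using Definition 2.2, we obtain on $\mathcal E$
$$\operatorname{tr}\big\{(t'P(t')T)^*\,tP(t)T\big\}=\sum_{j=1}^d(\ell_j+1)^2\Big(1-\frac a{\ell_j^2}\Big)\frac{\overline{\psi_j(t')}\,\psi_j(t)}{\big(1-\overline{s_j(t')}\,s_j(t)\big)^2}+O(p^{-1/7}).$$

Expand the denominator using $(1-x)^{-2}=\sum_{l\ge0}(l+1)x^l$. Then extract the $k$th coefficient in both variables by integrating over the circle of radius $\rho_-$. Each resulting main term is nonnegative, so we may keep only $j=i$ and obtain
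$$\|Q\|_F^2\ge C^{-1}\sum_{l\ge0}\big|[\psi_is_i^l]_k\big|^2-Cp^{-1/7}\rho_-^{-2k}. \tag{19}$$

Set $\omega=1/s_i(t_1)$, whose modulus is bounded away from $0$ and $1$. By the Cauchy–Schwarz inequality,
$$\sum_{l\ge0}\big|[\psi_is_i^l]_k\big|^2\ge(1-|\omega|^2)\,\bigg|\Big[\frac{\psi_i}{1-\omega s_i}\Big]_k\bigg|^2 .$$
The rational function on the right has a simple pole at $t_1$, with residue bounded away from zero. Its only other pole is at $\ell_i+1$, which is farther from $c$ by a fixed margin. Its $k$th coefficient therefore has modulus at least $C^{-1}\rho_+^{-k}$.

By (18), the error in (19) is $O(p^{1/10-1/7}\rho_+^{-2k})=o(\rho_+^{-2k})$. Hence, on $\mathcal E$,
$$\|Q\|_F\ge C^{-1}\rho_+^{-k}. \tag{20}$$

**Step 4: anti-concentration.** Let $W$ be an independent copy of $T$. Put $\delta=1/p$ and
$$T^\circ=\sqrt{1-\delta^2}\,T+\delta W .$$
Then $(S,T^\circ)$ has the same law as $(S,T)$. Let $\varphi^\circ$ be defined from these data by the same deterministic contours (15).

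Work on $\mathcal E$, with $\|W\|\le C$, and let $|t-c|\le\rho_-$. Replacing $T$ by $T^\circ$ changes $A(t)$ by
$$\Delta=t\delta(WT^T+TW^T)+O(\delta^2).$$
By the resolvent bound in Lemma A.1, the contours enclose exactly $d$ eigenvalues of $A(t)+x\Delta$ for all complex $x$ with $|x|\le1/(C\delta)$. Their sum is analytic in $x$ and bounded by a constant. Its derivative at $x=0$ is $\operatorname{tr}P(t)\Delta$.

Apply Cauchy's inequality in $x$. Since $P(t)$ is symmetric, bounded and of rank $d$, we get
$$\varphi^\circ(t)=\varphi(t)+2\delta\operatorname{tr}\{tP(t)TW^T\}+O(\delta^2),$$
uniformly in $t$. Taking coefficients gives
$$[\varphi^\circ]_k=[\varphi]_k+2\delta\operatorname{tr}(QW^T)+O(\delta^2\rho_-^{-k}). \tag{21}$$

Condition on $(S,T)\in\mathcal E$. By (20), either the real or the imaginary part of $2\delta\operatorname{tr}(QW^T)$ is normal with standard deviation at least $C^{-1}\delta p^{-1/2}\rho_+^{-k}$. By (21) and (18), the conditional probability that $\|W\|\le C$ and $|[\varphi^\circ]_k|\le C\rho^{-k}$ is at most
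$$C\,\frac{\rho^{-k}+\delta^2\rho_-^{-k}}{\delta p^{-1/2}\rho_+^{-k}}\le C\big(p^{-1/2}+p^{-1/2+1/20}\big)\longrightarrow0 .$$

The events $\mathcal E$, its counterpart for $(S,T^\circ)$, and $\{\|W\|\le C\}$ all have high probability. By equality of the two laws, (17) fails with high probability. □

*Proof of Corollary 2.4.* For the limiting parameters, $s_d(1)^2=b/(\ell_d^2-a)$. Thus $t_*>1$ if $\ell_d^2>a+b$, and $t_*<1$ if $\ell_d^2<a+b$. Part 2 now follows from Theorem 2.3.

For Part 1, take $\mathcal K$ to contain the closed disc of radius $\rho$ about $0$. The limit of $\zeta(\ell_i,1)=(\ell_i+1)(\ell_i+a+b)/\ell_i$ exceeds $(1+\sqrt{a+b})^2$. The $(d+1)$th singular value of $(V,T)$ is at most $\|(S,T)\|$, which is at most $1+\sqrt{a+b}+o(1)$ with high probability.

As at $t=0$, sufficiently small contours therefore enclose exactly the $d$ largest eigenvalues, so $P(1)=P_{\rm PC}$. Cauchy's inequality gives $\|P_k\|\le C\rho^{-k}$, and we sum the tail. □

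*Proof of Theorem 3.1.* Choose $c\in\mathcal D$ with $|c-t_0|<\varepsilon/4$. By Theorem 2.3, with high probability the Taylor series of $P$ about $c$ has radius less than $\varepsilon/2$. Its circle of convergence contains a singular point $t_1$, and $|t_1-t_0|<\varepsilon$.

Inside the disc of convergence, $P(t)$ remains an idempotent of rank $d$ that commutes with $A(t)$. It splits the eigenvalues into continuously varying groups of sizes $d$ and $p-d$. Both groups have limits as $t\to t_1$ within the disc. If these limits were disjoint, a fixed contour would separate the groups near $t_1$. The corresponding resolvent integral would then continue $P$ across $t_1$, which is a contradiction. □

*Proof of Proposition 3.2.* The first order perturbation formula gives $d\varphi/dt=\operatorname{tr}P(t)TT^T$. By (5) with $t'=t$, this equals $b\sum_ih_i(t)^2+O(p^{-1/7})$ with high probability, uniformly near $0$. The function $bh_i(t)^2$ is the derivative of $b(\ell_i+1)t/(\ell_i+1-t)$. The result follows from Cauchy's formula. □

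*Proof of Theorem 5.1.* By the proof of Corollary 2.4, $P(0)=P_{\rm PFC}$ and $P(1)=P_{\rm PC}$ with high probability. For $t\in\{0,1\}$, the columns of $U_t=P(t)\Gamma J(t)^{-1/2}$ form an orthonormal basis for the range of $P(t)$. By (3) and (4), in probability,
$$\Gamma^TU_t\to\operatorname{diag}\sqrt{w_i(1-s_i(t)^2)},\qquad U_0^TU_1\to\operatorname{diag}\sqrt{1-s_i(1)^2}.$$
The cosines of the principal angles are the singular values of these matrices. Each limiting entry is increasing in $\ell_i$, which gives the stated ordering. □
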